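# Quadratizing $N$ unrelated functions costs $N$ times as much as one, but $N$ identical functions cost only about $\sqrt N$ times as much

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine to what extent functions on disjoint sets of binary variables can share auxiliary variables when their sum is perfectly quadratized. For 4-variable functions no sharing is possible: $N$ non-quadratic ones need exactly $N$ auxiliary variables, so the construction of Dattani and Chau is optimal. For $N$ unrelated generic $n$-variable functions the number needed is $\Theta(N2^{n/2})$, so sharing saves at most a constant factor, although counting coefficients leaves room for a factor of $\sqrt N$. For $N$ copies of the *same* function, we construct a quadratization with $O(\sqrt{nN2^n}+n^2N)$ auxiliary variables, and we prove that almost every function needs $\Omega(\sqrt{N2^n}+nN)$. The cost per copy therefore falls from exponential to polynomial in $n$ once there are enough copies. We give 3 examples and compare each with what was known before.

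## I. Introduction

Many objective functions are sums of small pieces. In image restoration, for example, one function is evaluated on every position of a mask [1]. To use a solver for quadratic binary optimization, one first *quadratizes* the objective by adding auxiliary variables, an approach that goes back to Rosenberg [2].

The cost of a single piece is fairly well understood. Anthony, Boros, Crama and Gruber [3] proved that $\Theta(2^{n/2})$ auxiliary variables are necessary and sufficient for $n$-variable functions in the worst case, with a lower bound that comes from counting coefficients. Logarithmic bounds are known for positive monomials and some other symmetric functions [4]. Dattani and Chau [5] showed that 1 auxiliary variable suffices when $n=4$.

The main example in [5] consists of $N$ disjoint 4-variable blocks, each of which receives its own auxiliary variable. This raises a question that we have not found in the literature: **must auxiliary variables be paid for block by block?** An auxiliary variable may be coupled to every block and to every other auxiliary variable. A quadratization of the whole sum therefore has far more free coefficients than $N$ separate quadratizations have, and counting them cannot answer the question.

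The closest earlier work is by Friedl, Gegő, Kabódi and Nemkin [6]. They proved linear lower bounds for quadratic penalties that enforce switching, comparison and permutation constraints. Our Lemma 1 is a real-valued version of their Lemma 5.1, and Theorem 1 is a short step from it. Their argument cannot give a bound larger than the number of original variables, so Theorems 2 and 3 need other methods.

For Boolean circuits the corresponding question is known as mass production [7, 8]. There, $2^{o(n/\log n)}$ copies of any function can be computed for asymptotically the worst-case price of one copy [8]. We will see that quadratization follows a square-root law instead. Our lower bound adapts the dimension argument that Radhakrishnan, Sen and Venkatesh used for set membership [9, Theorem 5]. Our construction combines the replication idea behind batch codes [10] with switching networks, which were encoded as quadratic penalties in [6].

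## II. Results

A *perfect quadratization* of $F$ with $m$ auxiliary variables is a real polynomial $g$ of degree at most 2 such that
$$F(x)=\min_{y\in\{0,1\}^m}g(x,y)\qquad\text{for every binary }x.$$
Let $\operatorname{aux}(F)$ be the least possible $m$. We study
$$F=f_1(x^1)+f_2(x^2)+\dots+f_N(x^N),\tag{1}$$
where the *blocks* $x^1,\dots,x^N$ are disjoint sets of $n\ge3$ binary variables.

Adding a quadratic function does not change $\operatorname{aux}$, so all our results allow arbitrary quadratic couplings between the blocks. Fixing or identifying variables cannot increase $\operatorname{aux}$, so our upper bounds also hold for overlapping blocks.

A list of functions is *generic* if all their values, taken together, are linearly independent over $\mathbb Q$. This holds for almost every list, for instance when the values are square roots of distinct primes.

**Theorem 1: If every $f_i$ has degree at least 3, then $\operatorname{aux}(F)\ge N$. For $n\le4$, equality holds.**

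**Theorem 2: If the list $f_1,\dots,f_N$ is generic, then**
$$\Big(\frac2e\,2^{n/2}-n\Big)N\;\le\;\operatorname{aux}(F)\;\le\;\big(2^{\lfloor n/2\rfloor}+2^{\lceil n/2\rceil}\big)N .$$

**Theorem 3: If $f_1=\dots=f_N=f$, then**
$$\operatorname{aux}(F)\le35\sqrt{nN2^n}+150\,n^2N .$$
**If moreover $f$ is generic, then**
$$\operatorname{aux}(F)\ge\max\Big\{\frac17\sqrt{N2^n},\ \frac{nN}{4}\Big\}.$$

For large $n$ the two sides of Theorem 2 differ by a factor of less than 3. Table I summarizes the three theorems. Lemmas 1–3 give the lower bounds and Lemmas 4–7 give the upper bounds. The two longer proofs are in the Appendix.

*Table I. Number of auxiliary variables for $N$ blocks.*

| Blocks | Lower bound from counting coefficients | Block-by-block upper bound | This paper |
|---|---|---|---|
| non-quadratic, $n=4$ | at most a constant | $N$ | exactly $N$ |
| generic list | at most $O(\sqrt N\,2^{n/2})$ | $O(N2^{n/2})$ | $\Theta(N2^{n/2})$ |
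| one generic function, $N\le2^n$ | $\Omega(2^{n/2})$ | $O(N2^{n/2})$ | $\sqrt N\,2^{n/2}$, up to a factor polynomial in $n$ |

---

Given a function $f$, fix some of its variables (possibly none) and split the others into two groups $a$ and $b$. Write $\bar b$ for $b$ with every bit flipped, and put
$$M(a,b)=f(a,b)+f(a,\bar b).$$
A set $T$ of assignments $(a,b)$ is a *fooling set* for $f$ if any two distinct members satisfy
$$M(a,b)+M(a',b')<M(a,b')+M(a',b).\tag{2}$$

**Lemma 1 (after [6]): Every fooling set for $f$ has at most $2^{\operatorname{aux}(f)}$ members.**

*Proof:* Let $g$ quadratize the restricted function with $m=\operatorname{aux}(f)$ auxiliary variables. For each $(a,b)\in T$, choose a minimizing $y$ at $(a,b)$ and a minimizing $y$ at $(a,\bar b)$. Let $D\subseteq\{1,\dots,m\}$ be the set of positions where these two choices differ. It suffices to show that no two members of $T$ give the same $D$.

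Fix $D$ and write $y=(p,q)$, where $q$ consists of the bits in $D$. There are functions $A$ and $B$ such that
$$g(a,p;\,b,q)+g(a,p;\,\bar b,\bar q)=A(a,p)+B(b,q).$$
This is because a monomial $uv$, with $u$ among $(a,p)$ and $v$ among $(b,q)$, contributes $uv+u(1-v)=u$.

Hence $M(a,b)\le A(a,p)+B(b,q)$ for all $a,b,p,q$. Equality holds at each member of $T$ that gives this $D$, when $(p,q)$ is its chosen minimizer. Two such members would therefore satisfy
$$M(a,b')+M(a',b)\le A(a,p)+B(b',q')+A(a',p')+B(b,q)=M(a,b)+M(a',b'),$$
which contradicts Eq. 2. ∎

---

**Lemma 2:**

**(i) If $T_i$ is a fooling set for $f_i$, then $T_1\times\dots\times T_N$ is a fooling set for $F$.**

**(ii) A function of degree at least 3 has a fooling set of size 2.**

**(iii) A generic $n$-variable function has a fooling set of size $2^{\lfloor(n-1)/2\rfloor}$.**

*Proof:* (i) The right side of Eq. 2 minus the left side is a sum of contributions from the blocks. A block contributes zero if the two members agree on it, and a positive amount otherwise.

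(ii) Suppose that $x_1,x_2,x_3$ occur together in a monomial of the multilinear form of $f$. The coefficient of $x_1x_2x_3$ is then a nonzero multilinear polynomial in the other variables. Fix those variables so that it takes a value $\gamma\ne0$. What remains is $\gamma x_1x_2x_3$ plus a quadratic function.

Take $a=x_1$ and $b=(x_2,x_3)$. As in Lemma 1, the quadratic function contributes to $M$ only a function of $a$ plus a function of $b$, and these cancel in Eq. 2. The cubic term contributes $\gamma x_1$ when $x_2=x_3$, and 0 otherwise. So we can take $T=\{(1;01),(0;00)\}$ if $\gamma>0$, and $T=\{(1;00),(0;01)\}$ if $\gamma<0$.

(iii) Put $k=\lfloor(n-1)/2\rfloor$. Let $a$ have $k$ bits and $b$ have $k+1$ bits, and fix the remaining variable if there is one. Consider the bijections $\pi$ from the $2^k$ values of $a$ to the $2^k$ values of $b$ whose first bit is 0. Choose one that minimizes $\sum_aM(a,\pi(a))$, and let $T=\{(a,\pi(a))\}$.

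Exchanging two values of $\pi$ cannot decrease the sum, so Eq. 2 holds with $\le$. Equality would be a linear relation with coefficients $\pm1$ among the values of $f$ at 8 distinct points, which genericity excludes. ∎

*Proof of Theorem 1:* By Lemma 2, $F$ has a fooling set of size $2^N$, so Lemma 1 gives $\operatorname{aux}(F)\ge N$. For $n\le4$, each block can be quadratized with 1 auxiliary variable [5]. A short proof of that fact is included in the Appendix. ∎

---

The next lemma treats unrelated and identical blocks together. Counting coefficients compares dimensions in degree 2, whereas we compare them in degree $2N$. From now on $S=2^n$, and a *word* is a string of $n$ bits, which we also regard as an integer from $0$ to $S-1$.

**Lemma 3: Let $\varphi_1,\dots,\varphi_r$ be a generic list. Suppose that each $\varphi_j$ is used on $t$ of the blocks in Eq. 1, where $N=rt$. Then**
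$$nN+\operatorname{aux}(F)\ \ge\ \frac2e\,r\sqrt{tS}.$$

*Proof:* Let $g$ be a perfect quadratization with $m$ auxiliary variables, and put $\nu=nN+m$. For every $x$ choose a minimizer $y(x)$. Each monomial in the $\nu$ variables $(x,y)$ becomes a $0/1$-valued function of $x$ when we substitute $y=y(x)$. Let $V_d$ be the real span of the functions obtained from monomials of degree at most $d$. Then $F\in V_2$.

For a word $w$, let $h_{j,w}(x)$ be the number of blocks that use $\varphi_j$ and are equal to $w$. Thus
$$F=\sum_{j,w}\varphi_j(w)\,h_{j,w}.$$
The space $V_2$ is spanned by rational vectors, so it is the common kernel of a set of linear functionals with rational coefficients. Each such functional $\lambda$ satisfies
$$\sum_{j,w}\varphi_j(w)\,\lambda(h_{j,w})=\lambda(F)=0 .$$
The numbers $\lambda(h_{j,w})$ are rational, so genericity forces all of them to vanish. Hence **every $h_{j,w}$ lies in $V_2$.**

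Now let $\kappa=(\kappa_{j,w})$ be any array of nonnegative integers with $\sum_w\kappa_{j,w}=t$ for each $j$. The function
$$\prod_{j,w}\binom{h_{j,w}(x)}{\kappa_{j,w}}$$
is a polynomial of degree $rt=N$ in the $h_{j,w}$, so it lies in $V_{2N}$. It equals 1 when $h(x)=\kappa$. When $h(x)\ne\kappa$, some $h_{j,w}(x)$ is smaller than $\kappa_{j,w}$, because the two arrays have the same total, and the product is 0.

Every $\kappa$ occurs as $h(x)$ for some $x$. These functions therefore have disjoint nonempty supports and are linearly independent. Counting them gives
$$\Big(\frac St\Big)^{N}\le\binom{S+t-1}{t}^{r}\le\dim V_{2N}\le\sum_{i=0}^{2N}\binom{\nu}{i}\le\Big(\frac{e\nu}{2N}\Big)^{2N},$$
where the last step is the standard estimate for $\nu\ge2N$. Taking $2N$-th roots gives $\nu\ge\frac{2N}{e}\sqrt{S/t}=\frac2e\,r\sqrt{tS}$. ∎

*Proof of the lower bounds in Theorems 2 and 3:* Theorem 2's bound is the case $t=1$ of Lemma 3. More generally, in the setting of Lemma 3, put $m=\operatorname{aux}(F)$. Lemmas 1 and 2 give
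$$m\ge N\left\lfloor\frac{n-1}2\right\rfloor\ge\frac{nN}4 .$$
Hence $5m\ge nN+m\ge\frac2e\,r\sqrt{tS}$. Since $\frac2{5e}>\frac17$, we obtain
$$m\ge\tfrac17\,r\sqrt{t2^n}.\tag{3}$$
The case $r=1$ gives Theorem 3's bound. ∎

---

For the upper bounds we use two kinds of *constraints* on bits: linear equations with integer coefficients, and equations $d=uv$. A *scheme* for $F$ consists of constraints on $(x,y)$ and a quadratic objective $G(x,y)$, with two properties:

- For every $x$, some $y$ satisfies all the constraints.
- Whenever all the constraints are satisfied, $G(x,y)=F(x)$.

**Lemma 4: A scheme with $m$ auxiliary bits gives a perfect quadratization with $m$ auxiliary variables.**

*Proof:* Penalize a linear equation $\ell=0$ by $\ell^2$, and penalize $d=uv$ by Rosenberg's polynomial $uv-2ud-2vd+3d$ [2]. Each penalty is 0 when its constraint holds and is at least 1 otherwise. Add the penalties to $G$ with a common weight larger than $\max F-\min G$. ∎

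---

For nonempty sets $A$ and $B$ of words, let $A+B$ be the set of sums $\alpha+\beta \bmod S$ with $\alpha\in A$ and $\beta\in B$. The *table* on $(A,B)$ has selector bits $u_\alpha$ for $\alpha\in A$ and $v_\beta$ for $\beta\in B$, a carry bit $c$, and a word $z$. Its constraints are
$$\sum_\alpha u_\alpha=1,\qquad\sum_\beta v_\beta=1,\qquad\sum_\alpha\alpha u_\alpha+\sum_\beta\beta v_\beta=z+Sc .$$

**Lemma 5: The constraints of a table can be satisfied exactly when $z\in A+B$. Whenever they are satisfied,**
$$\sum_{\alpha,\beta}f\big((\alpha+\beta)\bmod S\big)\,u_\alpha v_\beta=f(z).\tag{4}$$

*Proof:* The first two equations select one $\alpha$ and one $\beta$. The third says that $z$ is their sum modulo $S$. Only the selected term in Eq. 4 survives. ∎

*Proof of the upper bound in Theorem 2:* This is the block-by-block bound, whose order is due to [3]. Use one table for each block, with $z$ equal to that block. Let $A=\{0,\dots,2^{\lfloor n/2\rfloor}-1\}$, and let $B$ consist of the multiples of $2^{\lfloor n/2\rfloor}$ below $S$. Every word is a sum $\alpha+\beta$ with no carry, so $c$ can be omitted. ∎

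---

A table stores up to $|A||B|$ values using $|A|+|B|$ selector bits, but it can look up only one value. When all blocks use the same function, we replace $N$ complete tables by $3N$ much smaller ones, and send each block to a table that contains its word.

**Lemma 6: Let $1\le N\le S$. There are pairs $(A_1,B_1),\dots,(A_{3N},B_{3N})$ of sets of words, each set containing 0, such that**
$$\sum_j\big(|A_j|+|B_j|\big)\le7\sqrt{nNS}+14nN+6N,$$
**and such that any set of at most $N$ words can be assigned to distinct indices $j$, with each word lying in its own $A_j+B_j$.**

**Lemma 7: Let $N\le S$ be a power of 2, and let $f(0)=0$. Then $\sum_{i=1}^Nf(x^i)$ has a scheme with at most $24\sqrt{nNS}+66n^2N$ auxiliary bits.**

Both lemmas are proved in the Appendix. Lemma 6 handles distinct words, and Lemma 7 deals with repeated words by pairing them off recursively.

*Proof of the upper bound in Theorem 3:* After subtracting a constant, we may assume that $f(0)=0$. We can then add extra blocks fixed to the word 0 without changing $F$.

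If $N\le S$, increase the number of blocks to the next power of 2, which is less than $2N$ and at most $S$. Lemmas 4 and 7 give at most $34\sqrt{nNS}+132n^2N$ auxiliary variables.

If $N>S$, divide the blocks into $\lceil N/S\rceil<2N/S$ groups and pad each group to $S$ blocks. Since $n\ge3$, each group costs at most $24\sqrt n\,S+66n^2S\le71n^2S$. The total is at most $142n^2N$. ∎

Applying Theorem 3 to each of $r$ functions shows that Eq. 3 is also tight, up to a factor polynomial in $n$, whenever $t\le2^n$. So $N$ blocks that use $r$ unrelated generic functions equally often cost about $\sqrt{rN2^n}$ in this range.

## III. Examples

### A. $4N$-variable, degree-4 chain

The second example in [5] has $N$ blocks such as $2x_1x_2x_3x_4-x_1x_2x_4$, with consecutive blocks joined by quadratic terms. Every block has degree 4, so Theorem 1 applies. It also shows that the 2 auxiliary variables used for the 8-variable example in [5] are necessary.

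*Previous state-of-the-art.* The construction in [5] uses $N$ auxiliary variables and is compared there with methods that use $2N$. No lower bound is given.

*Comparison.* **Number of auxiliary variables:** previously at most $N$; now exactly $N$.

### B. One million unrelated 20-variable functions

Take a generic list with $n=20$ and $N=10^6$. Theorem 2 shows that more than 733 auxiliary variables per block are needed.

*Previous state-of-the-art.* The sum has about $1.05\times10^{12}$ free coefficients of degree at least 3. A quadratization has $m(nN+1)+\binom m2$ coefficients that involve an auxiliary variable. The method of [3] compares these two numbers and gives only $m\gtrsim5\times10^4$.

*Comparison.* **Lower bound:** previously about $5\times10^4$; now $7.3\times10^8$. **Block-by-block upper bound:** about $2\times10^9$.

### C. $2^{n/2}$ copies of one $n$-variable function

Let $n$ be even, let $f$ be generic, and take $N=2^{n/2}$. Theorem 3 gives
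$$\tfrac17\,2^{3n/4}\le\operatorname{aux}(F)\le35\sqrt n\,2^{3n/4}+150n^22^{n/2}.$$

*Previous state-of-the-art.* By [3], one block already needs $\Omega(2^{n/2})$ auxiliary variables, and treating the blocks separately takes $O(2^n)$.

*Comparison.* **Lower bound:** previously $\Omega(2^{n/2})$; now $\Omega(2^{3n/4})$. **Upper bound:** previously $O(2^n)$; now $O(\sqrt n\,2^{3n/4})$.

## IV. Discussion

### A. Genericity

Some hypothesis is needed for the lower bounds in Theorems 2 and 3, since quadratic blocks cost nothing. Irrational values are not essential, however. For fixed $n$ and $N$, there are only finitely many maps $y(x)$ with $m$ below the stated bounds. The proofs therefore only require the vector of function values to avoid finitely many rational hyperplanes, and there are integer-valued functions that do so. We do not claim the same bounds for functions with small integer values.

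### B. Remaining gaps

The two bounds in Theorem 3 differ by a factor of $O(\sqrt n)$ when $N\le2^n/n^3$, and by $O(n)$ in general. We have not closed these gaps. Our construction also uses large coefficients and is not intended for small masks.

Theorem 1 shows that sharing never helps when $n\le4$. On the other hand, the proof of Lemma 3 with $N=1$ gives $2^n\le1+\nu+\binom\nu2$, so one generic block needs at least $2^{(n+1)/2}-n-1$ auxiliary variables. For $n\ge34$ this exceeds $150n^2$, so Theorem 3 beats every block-by-block quadratization once $N$ is large. The smallest block size at which sharing can help therefore lies between 5 and 34.

## Appendix

### Proof of Lemma 6

We use Janson's inequality in the following form [11, Theorem 2.18]. Choose a random subset of a finite set by including its elements independently. Let $E_i$ be the event that it contains a given set $I_i$. Put
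$$\mu=\sum_i\Pr(E_i),\qquad\bar\Delta=\sum_{I_i\cap I_{i'}\ne\emptyset}\Pr(E_i\cap E_{i'}),$$
where the second sum is over ordered pairs and includes $i=i'$. Then the probability that no $E_i$ occurs is at most $\exp(-\mu^2/\bar\Delta)$.

Set
$$p=\sqrt{\frac n{NS}}+\frac{2n}S .$$
This choice gives
$$NSp=\sqrt{nNS}+2nN,\qquad NSp^2\ge n(1+2Np).\tag{5}$$
If $p\ge1$, let every $A_j$ and $B_j$ contain all words. The total size is $6NS\le6NSp$, and the assignment property is immediate.

Otherwise, put each word into each of the $6N$ sets independently with probability $p$. Fix an index $j$ and a set $R$ of $k$ words, where $1\le k\le N$. There are $kS$ ordered pairs $(\alpha,\beta)$ whose sum modulo $S$ lies in $R$. For each of them, consider the event that $\alpha\in A_j$ and $\beta\in B_j$.

Each pair shares its first entry with $k-1$ other pairs, and its second entry with $k-1$ other pairs. Therefore
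$$\mu=kSp^2,\qquad\bar\Delta=kS\big(p^2+2(k-1)p^3\big)\le\mu(1+2Np).$$
Janson's inequality and Eq. 5 give
$$\Pr\big[(A_j+B_j)\cap R=\emptyset\big]\le\exp\Big(-\frac{kSp^2}{1+2Np}\Big)\le e^{-kn/N}.$$

By Hall's marriage theorem, the assignment property holds if every such $R$ meets at least $k$ of the sets $A_j+B_j$. If $R$ meets fewer, there are $k-1$ indices outside which all the sets $A_j+B_j$ miss $R$. More than $2N$ indices lie outside, and different indices are independent. So the probability that the assignment property fails is at most
$$\sum_{k=1}^N\binom Sk\binom{3N}{k-1}e^{-2nk}\le\frac1{3S}\sum_{k\ge1}\big(3S^2e^{-2n}\big)^k\le\frac1{3S}\le\frac1{24}.$$
Here we used $N\le S$, and $3S^2e^{-2n}=3(4/e^2)^n<\frac12$ for $n\ge3$.

The expected total size of the $6N$ sets is $6NSp$. By Markov's inequality, the total exceeds $7NSp$ with probability at most $\frac67$. Since $\frac67+\frac1{24}<1$, some outcome has the assignment property and total size at most $7NSp$. Adding 0 to every set increases the total by at most $6N$. ∎

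### Proof of Lemma 7

*Rearranging a list.* A *switch* takes two words $a,b$ and produces two words $a',b'$. It has a control bit $s$, and for each bit position $k$ it has the constraints
$$d_k=sa_k,\qquad d'_k=sb_k,\qquad a'_k=a_k-d_k+d'_k,\qquad b'_k=b_k+d_k-d'_k .$$
It exchanges the words if $s=1$ and leaves them in place if $s=0$. Including its outputs, it uses $4n+1$ new bits.

When $K$ is a power of 2, the Beneš network [12] has $2\log_2K-1$ layers of $K/2$ switches and can realize every permutation of $K$ inputs. Feed one list of $K$ words into the network, and equate its outputs with a second list. These constraints can be satisfied exactly when the second list is a rearrangement of the first.

*The scheme.* We use induction on $N$. For $N\ge2$, introduce the following:

1. The $3N$ tables on the pairs $(A_j,B_j)$ of Lemma 6, with words $z^1,\dots,z^{3N}$.
2. New words $w^1,\dots,w^{N/2}$, together with the scheme for $N/2$ blocks applied to them. Call its objective $G_{N/2}$.
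3. A network with $K=4N$, which requires the following two lists to be rearrangements of each other:
$$\big(x^1,\dots,x^N,\underbrace{0,\dots,0}_{3N}\big),\qquad\big(w^1,w^1,\dots,w^{N/2},w^{N/2},z^1,\dots,z^{3N}\big).$$

The objective $G_N$ is $2G_{N/2}$ plus the sum, over all $3N$ tables, of the left side of Eq. 4. For $N=1$, omit item 2 and the term $2G_{N/2}$, and put a single word 0 in place of the $w$'s in the second list.

*The objective is correct.* Suppose that all constraints hold. By induction and Lemma 5,
$$G_N=2\sum_if(w^i)+\sum_jf(z^j).$$
This is the sum of $f$ over the second list, and hence over the first. Since $f(0)=0$, it equals $\sum_if(x^i)$.

*The constraints can be satisfied.* Given $x$, let $R$ be the set of nonzero words that occur an odd number of times among $x^1,\dots,x^N$. By Lemma 6, we can assign the words of $R$ to distinct tables that contain them. Set $z^j=0$ in all other tables, which is possible because $0\in A_j\cap B_j$.

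Remove from $x^1,\dots,x^N$ all zeros and one copy of each word of $R$. The remaining words form at most $N/2$ pairs of equal words. Let the $w^i$ consist of one word from each pair, followed by zeros.

The two lists now have the same length, and the same nonzero words with the same multiplicities. The network constraints can therefore be satisfied. The constraints of item 2 can be satisfied by induction.

*The number of bits.* Since $N\le2^n$, the network has at most $2n+3$ layers of $2N$ switches. Apart from the recursive scheme, we have used at most:

- $7\sqrt{nNS}+14nN+6N$ selector bits;
- $3N(n+1)$ bits for the words $z^j$ and the carries;
- $nN/2$ bits for the words $w^i$;
- $2N(2n+3)(4n+1)$ bits for the network.

For $n\ge3$, these add up to
$$7\sqrt{nNS}+N\big(16n^2+45.5\,n+15\big)\le7\sqrt{nNS}+33n^2N .$$
Summing over $N,N/2,\dots,1$ and using $7/(1-2^{-1/2})<24$ gives the stated bound. ∎

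### The 4-variable upper bound

The following argument proves the theorem of [5], which supplies the equality case of Theorem 1.

Use variables $s_i=\pm1$, and introduce a fifth variable $s_5$ that will be set to 1 at the end. Up to quadratic terms, every 4-variable function is then
$$P(s)=\sum_{i=1}^5c_i\prod_{j\ne i}s_j .$$
Negating $s_i$ and $s_j$ changes the signs of $c_i$ and $c_j$ only. We may therefore make all the coefficients nonnegative, except possibly one of smallest absolute value. Then $c_i+c_j\ge0$ for all $i\ne j$.

Put $C=\sum_ic_i$ and $L(s)=\sum_i2(C-c_i)s_i$. The value of $L$ is $8C$ if no variable is negative, $4(C+c_i)$ if only $s_i$ is negative, and $4(c_i+c_j)$ if only $s_i$ and $s_j$ are negative. Each of these is a nonnegative combination of the pair sums, so it is nonnegative. Since $L$ is odd, it follows that $|L|=L\cdot\operatorname{Maj}$, where
$$\operatorname{Maj}(s)=\tfrac18(3\sigma_1-\sigma_3+3\sigma_5)$$
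is the majority function and $\sigma_k$ is the $k$-th elementary symmetric polynomial.

The multilinear form of $L\cdot\operatorname{Maj}$ has terms of degrees 0, 2 and 4 only. Its coefficient of $\prod_{j\ne i}s_j$ is
$$\tfrac38\cdot2(C-c_i)-\tfrac18\big(8C-2(C-c_i)\big)=-c_i .$$
Thus $P+|L|$ is quadratic, and $P=\min_{\tau=\pm1}\big[(P+|L|)+\tau L\big]$ is a perfect quadratization with 1 auxiliary variable. ∎
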